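\documentclass[fleqn,12pt]{article}
\usepackage{alltt,amsmath,amssymb}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}

\title{A short proof of the cache load bounds for stencil operations
       on structured grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the bounds of Frumkin and
Van der Wijngaart on the number of words loaded into a cache of size $S$
during pointwise evaluation of a stencil on a grid of dimension $d\ge2$.
The lower bound, for stencils containing the star, comes from cutting the
grid into cubes and inspecting each cube when it is half computed.
It uses no isoperimetric theorem.
The upper bound, for direct-mapped and least-recently-used caches, comes
from sweeping the grid in rectangular columns.
Both constants improve on the original ones, and both arguments extend to
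several input arrays.
For suitably padded grids that are large relative to the cache, the two
arguments give the same order $S^{-1/(d-1)}$ for the number of excess
loads per point, even when the cache is direct-mapped.
\end{abstract}

\section{Introduction}
A stencil operation does little arithmetic on each word it reads, so its
cost depends largely on the traffic between memory and cache.
Each input word has to be loaded once.
How many must be loaded again depends on the order in which the grid
points are visited, and on conflicts between their addresses.

Frumkin and Van der Wijngaart \cite{FV} bounded the number $\mu$ of loads
from both sides.
Let $G$ be a $d$-dimensional grid with shortest side $l$, and let the
cache hold $S$ words.
Their lower bound, Equation (7) of \cite{FV}, says that every pointwise
evaluation of the star stencil satisfies
\begin{equation}\label{eq:FVLOWER}
\mu\ge |G|\left(1-\frac{2d+1}{l}
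 +\Bigl(1-\frac{2d}{l}\Bigr)c_dS^{-\frac1{d-1}}\right),\qquad
c_d=\frac{1}{d(2d+1)2^{d+2}}\,.
\end{equation}
Their upper bound, Equation (12) of \cite{FV}, says that a stencil of
radius $r$ can be evaluated in a direct-mapped cache with
\begin{equation}\label{eq:FVUPPER}
\mu\le |G|\left(1+e\,c''_dS^{-\frac1d}\right),\qquad
c''_d=2d\gamma\,r(2r+1)^d,
\end{equation}
provided that the interference lattice of the grid has no very short
vector.
Here $e$ and $\gamma$ are the eccentricity and the reduction constant of
a basis of that lattice, defined in Section \ref{sec:UPPER}.

The proof of (\ref{eq:FVLOWER}) cuts the computation into time segments,
in the manner of Hong and Kung \cite{HK}.
A segment can cover a region of any shape, and its volume is estimated
by a discrete isoperimetric theorem \cite{WANG} and by counting points in
octahedra.
The same authors later shortened the segment argument \cite{FV2}, leaving
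the isoperimetric ratio of the grid as an input.
Leopold \cite{LEOPOLD} treated low dimensions.
Hupp and Jacob \cite{HJ} combined segments with an isoperimetric
inequality of Bollob\'as and Leader and a pathwidth argument.
For large grids their constants are better than those of \cite{FV} and
than ours.
The proof of (\ref{eq:FVUPPER}) sweeps skewed pencils built on a reduced
lattice basis.
Rectangular tiles replace these in \cite{FV2}, where they are analyzed
with Minkowski's theorem on successive minima.

This paper simplifies both halves of the result.
First, we prove (\ref{eq:FVLOWER}) by cutting space instead of time.
The only sets to be examined are then exact halves of a cube, and one
random pair of points shows that such a set has a large boundary.
Second, we prove (\ref{eq:FVUPPER}) with an ordinary blocked loop nest,
using no lattice theory beyond Hadamard's inequality and no assumption on
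short vectors.
The favorable grids, whose existence is derived in \cite{FV} from
Diophantine approximation, are written down explicitly.

The individual devices have precedents.
Adding lower bounds over disjoint parts of a computation, and bounding
each part by its live values, are methods of Elango et al.\ \cite{ELANGO}.
The comparison of live values with the cache size is also Lemma 1 of
\cite{FV2}.
Joining two points one coordinate at a time is the classical routing
argument for the bisection width of arrays \cite{LEIGHTON}.
Square blocks without self-interference appear in \cite{LRW}, and column
sweeps with padding in \cite{RT}.
Our contribution is to assemble these into a short and complete proof of
the bounds of \cite{FV}.

\section{Cache model and notation}
The grid is $G=\{\bx\in\mathbb Z^d: 0\le x_i<n_i\}$, with $d\ge2$ and
$l=\min n_i$.
A \textit{stencil} of radius $r\ge1$ is a set
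$K\subseteq\{-r,\dots,r\}^d$.
The \textit{star} consists of $\mathbf 0$ and the $2d$ signed unit
vectors.
The value $q(\bx)$ is a function of the words $u(\bx+\mathbf k)$,
$\mathbf k\in K$.
It is required on the box $R=\{\bx\in G:\bx+K\subseteq G\}$, which we
assume nonempty.
Evaluation is \textit{pointwise}: the operands of one point are requested
one after another, and that point is finished before the next is begun.
Up to a constant offset, $u(\bx)$ has address
\[
\alpha(\bx)=x_1+n_1x_2+n_1n_2x_3+\dots+n_1\cdots n_{d-1}x_d\,.
\]

The cache has $S/a$ sets of $a$ words each, and a word can reside only in
the set given by its address modulo $S/a$.
It is \textit{direct-mapped} if $a=1$ and \textit{fully associative} if
$a=S$.
Initially it holds no word of $u$.
Requesting an absent word causes a \textit{load}.
The first load of a word is \textit{cold}, and later ones are
\textit{replacement loads}.
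As in \cite{FV}, $\mu$ counts loads of single words of $u$, and the
traffic of $q$ is disregarded.
For one-word cache lines, loads and misses are the same.

The lower bounds hold for every associativity and every replacement
policy.
The upper bounds assume that a set evicts its least recently used word,
which is no restriction when $a=1$.

\section{A lower bound for cache loads. Half-computed cubes}
\label{sec:LOWER}
Suppose that $K$ contains the star, and fix any order of evaluation.
Let $R$ have sides $N_1,\dots,N_d$, and put $V=|R|$ and $F=\sum_iV/N_i$.
Let $m$ be the least even integer with $m\ge8S^{1/(d-1)}$.
Since $8^{d-1}\ge4d$, we have
\begin{equation}\label{eq:M}
m^{d-1}\ge4dS,\qquad m\le10\,S^{\frac1{d-1}}.
\end{equation}

Consider a cube $C\subseteq R$ with $m$ points on a side.
Stop the computation when exactly half the points of $C$ are finished.
Call an axis-parallel line of $C$ \textit{mixed} if it contains both
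finished and unfinished points.
We claim that \textit{in some direction there are at least
$m^{d-1}/(2d)$ mixed lines.}

To see this, choose $\bx$ and $\by$ in $C$ uniformly and independently.
They are joined by the chain of $d$ lines
\[
\ell_i=(y_1,\dots,y_{i-1},\,*\,,x_{i+1},\dots,x_d),\qquad i=1,\dots,d,
\]
in which $\ell_1$ contains $\bx$, each line meets the next, and $\ell_d$
contains $\by$.
With probability $1/2$ exactly one of $\bx,\by$ is finished, and then one
of these lines is mixed.
So for some $i$ the line $\ell_i$ is mixed with probability at least
$1/(2d)$.
As $\ell_i$ is uniformly distributed over the $m^{d-1}$ lines of its
direction, the claim follows.

A mixed line contains a finished point $\bz$ next to an unfinished one.
The word $u(\bz)$ has been requested for the first point and will be
requested for the second.
It is therefore in the cache now, or it will be loaded a second time.
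Parallel lines give different words, and the cache holds at most $S$ of
them.
By (\ref{eq:M}), the number of words of $C$ loaded more than once is at
least
\begin{equation}\label{eq:CUBE}
\frac{m^{d-1}}{2d}-S\ \ge\ \frac{m^{d-1}}{4d}\ =\ \frac{|C|}{4dm}\,.
\end{equation}

Now pack $R$ with disjoint cubes of side $m$, starting from a corner.
Fewer than $m$ layers remain in each direction, so at most $mF$ points
are uncovered.
Different cubes contain different words, so their counts (\ref{eq:CUBE})
add up to at least $(V-mF)/(4dm)\ge V/(4dm)-F$ replacement loads.
There are also at least $V+2F$ cold loads, one for each point of $R$ and
one for each outside point adjacent to a face of $R$.
Adding the two and using (\ref{eq:M}) gives the lower bound:
\begin{equation}\label{eq:LOWER}
\mu\ \ge\ V+F+\frac{V}{40d}\,S^{-\frac1{d-1}}.
\end{equation}
It holds for every box $R$ and every stencil containing the star.

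For the star itself $N_i=n_i-2$, and the inequality
$\prod(1-\varepsilon_i)\ge1-\sum\varepsilon_i$ for
$0\le\varepsilon_i\le1$ gives
\begin{equation}\label{eq:VG}
\begin{aligned}
V&\ge|G|\Bigl(1-\frac{2d}{l}\Bigr),\\
V+F&\ge(N_1+1)N_2\cdots N_d\ge|G|\Bigl(1-\frac{2d-1}{l}\Bigr).
\end{aligned}
\end{equation}
Since $c_d\le1/(80d)$, the bound (\ref{eq:LOWER}) implies
(\ref{eq:FVLOWER}).

\section{An upper bound for cache loads. Column sweep algorithm}
\label{sec:UPPER}
Now let $K$ be any stencil of radius $r$.
Say that a set of points \textit{fits} if at most $a$ of their addresses
fall in any one cache set.
Since $\alpha$ is linear, translates of a fitting set also fit.
Points whose addresses are distinct modulo $S$ always fit.

Suppose that $b>2r$ and that the box
\[
B_b=\{0,\dots,b-1\}^{d-1}\times\{0,\dots,2r\}
\]
fits.
Cut each of the first $d-1$ coordinate ranges of $G$ into intervals of
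length $s=b-2r$, the last one possibly shorter.
This divides $G$ into columns.
For a column $Q$, let $Q^+$ consist of the points of $G$ within distance
$r$ of $Q$ in the maximum norm.
The \textit{window} $W_t=\{\by\in Q^+:|y_d-t|\le r\}$ lies in a translate
of $B_b$, so it fits.
The algorithm is:
\begin{alltt}
   do for each column \(Q\)
     do \(t\) = 0, \(n\sb{d}\)-1
       request \(u\) on \(W\sb{t}\), in order of increasing last coordinate
       compute \(q\) at the points of \(Q\cap{R}\) with last coordinate \(t\)
     end do
   end do
\end{alltt}

Consider two successive requests for a word $u(\by)$ during the sweep of
$Q$, the first made in step $t$.
The second is made in step $t$, or in step $t+1$ before the new top layer
is requested.
So all requests between the two lie in $W_t$.
This window fits and contains $\by$, so fewer than $a$ other words of the
same cache set intervene, and $u(\by)$ is not evicted.
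Hence the sweep of $Q$ costs at most $|Q^+|$ loads.

In direction $i<d$ there are at most $n_i/s$ cuts, and each adds at most
$2r$ to the total length of the extended intervals.
Therefore
\[
\mu\le\sum_Q|Q^+|\le|G|\Bigl(1+\frac{2r}{s}\Bigr)^{d-1}
\le|G|\Bigl(1+\frac{(2r+1)^{d-1}}{s}\Bigr)
\le|G|\Bigl(1+\frac{(2r+1)^{d}}{b}\Bigr),
\]
by the binomial theorem and $b\le(2r+1)s$.
If instead $1\le b\le2r$, we simply evaluate the points in any order,
which takes at most $(2r+1)^d|G|$ requests.
With $\kappa=2r(2r+1)^d$, the two cases give
\begin{equation}\label{eq:SWEEP}
\mu\le|G|\Bigl(1+\frac{\kappa}{b}\Bigr)
\qquad\text{if $B_b$ fits or $1\le b\le2r$.}
\end{equation}

It remains to choose $b$.
The \textit{interference lattice} $L$ is the kernel of the map
$\alpha:\mathbb Z^d\to\mathbb Z/S\mathbb Z$.
This map is onto, so $\det L=S$.
Let $\lambda$ be the least maximum norm of a nonzero vector of $L$.
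A cube with $\lambda$ points on a side has distinct addresses modulo $S$,
and if $\lambda>2r$ it contains $B_\lambda$.
So (\ref{eq:SWEEP}) always applies with $b=\lambda$.

To express $\lambda$ in the terms of \cite{FV}, let $\bv_1,\dots,\bv_d$
be any basis of $L$ and $\gamma$ any number with
$\prod\|\bv_i\|\le\gamma S$, in the Euclidean norm.
The \textit{eccentricity} of the basis is $e=\max\|\bv_i\|/\min\|\bv_i\|$.
A nonzero $\bv\in L$ has a nonzero integer coefficient on some $\bv_j$.
Replacing $\bv_j$ by $\bv$ multiplies the determinant by that
coefficient, so Hadamard's inequality gives
\[
S\le\|\bv\|\prod_{i\ne j}\|\bv_i\|\le\gamma S\,\frac{\|\bv\|}{\|\bv_j\|}\,.
\]
It also gives $\max\|\bv_i\|\ge S^{1/d}$, whence
$\|\bv_j\|\ge S^{1/d}/e$.
Thus $\|\bv\|\ge S^{1/d}/(\gamma e)$, and
\begin{equation}\label{eq:LAMBDA}
\lambda\ge\frac{S^{1/d}}{\sqrt d\,\gamma e}\,.
\end{equation}
We obtain, for every grid and every associativity, the upper bound:
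\begin{equation}\label{eq:UPPER}
\mu\le|G|\Bigl(1+\frac{\kappa}{\lambda}\Bigr)
\le|G|\left(1+\sqrt d\,\gamma\kappa\,e\,S^{-\frac1d}\right).
\end{equation}
Since $c''_d=d\gamma\kappa$, this is (\ref{eq:FVUPPER}) with the constant
divided by $\sqrt d$.

\section{Bounds for several input arrays}
Let $q$ depend on $p$ arrays on $G$, each with a stencil of radius $r$,
and let $\mu$ count the loads of all of them.

For the lower bound, assume that each stencil contains the star, and
define $m$ with $\lceil S/p\rceil$ in place of $S$.
Each mixed line now supplies $p$ words, so (\ref{eq:CUBE}) becomes
$pm^{d-1}/(2d)-S\ge p|C|/(4dm)$.
The number of cold loads is also multiplied by $p$.
Hence
\begin{equation}\label{eq:PLOWER}
\mu\ge p\left(V+F+\frac{V}{40d}
\left\lceil\frac Sp\right\rceil^{-\frac1{d-1}}\right).
\end{equation}
For star stencils, (\ref{eq:VG}) turns this into Equation (13) of
\cite{FV}, with $1/(40d)$ in place of $c_d$.

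For the upper bound we may, as in \cite{FV}, choose the starting
addresses $A_1,\dots,A_p$ of the arrays.
Only their residues modulo $S$ matter.
In the sweep, request each layer of a window in all the arrays before
going on to the next layer.
The proof of (\ref{eq:SWEEP}) then gives $\mu\le p|G|(1+\kappa/b)$,
provided that the $p$ copies of $B_b$ fit together or that
$1\le b\le2r$.

Take $k=\lceil p^{1/d}\rceil$ and $b=\max(1,\lfloor\lambda/k\rfloor)$, so
that $b\ge\lambda/(4p^{1/d})$.
If $b>2r$, a cube of side $\lambda$ contains $k^d\ge p$ disjoint cubes of
side $b$.
Let $\bz_1,\dots,\bz_p$ be the lowest corners of $p$ of them, and choose
$A_j\equiv\alpha(\bz_j)\pmod S$.
The addresses $A_j+\alpha(\bx)\equiv\alpha(\bz_j+\bx)$, for $\bx\in B_b$
and $1\le j\le p$, are then distinct modulo $S$.
By (\ref{eq:LAMBDA}),
\begin{equation}\label{eq:PUPPER}
\mu\le p|G|\left(1+4\sqrt d\,\gamma\kappa\,e
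\Bigl(\frac Sp\Bigr)^{-\frac1d}\right).
\end{equation}
This is Equation (14) of \cite{FV} with the explicit constant
$4c''_d/\sqrt d$, and without the condition imposed there on the longest
basis vector.

\section{Favorable array sizes}
We return to one array and exhibit grids with good lattices.
If $n_1\equiv\dots\equiv n_{d-1}\equiv b\pmod S$, then
\[
\alpha(\bx)\equiv x_1+bx_2+\dots+b^{d-1}x_d\pmod S.
\]
By uniqueness of expansion in base $b$, a box with sides $b,\dots,b,h$
has distinct addresses modulo $S$ whenever $b^{d-1}h\le S$.
Any grid can be padded to such a size.

Take first $b=h=\lfloor S^{1/d}\rfloor$.
A vector of maximum norm less than $b$ is a difference of two points of
the box, so $\lambda\ge b>S^{1/d}/2$.
Since every basis vector has length at least $\lambda$, it follows that
$e\le\gamma S/\lambda^d\le2^d\gamma$.
This proves the existence result in Appendix B of \cite{FV}, without the
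assumption that $S$ is a prime power.

Next let $S\ge2r+1$, and take $h=2r+1$ and
$b=\lfloor(S/h)^{1/(d-1)}\rfloor$.
Then $B_b$ fits even a direct-mapped cache, and (\ref{eq:SWEEP}) gives
\begin{equation}\label{eq:TIGHT}
\mu\le|G|\left(1+2\kappa\Bigl(\frac{S}{2r+1}\Bigr)^{-\frac1{d-1}}\right).
\end{equation}
In a fully associative cache this $B_b$ fits for every grid, so
(\ref{eq:TIGHT}) holds without padding.
Compare it with (\ref{eq:LOWER}), noting that $V\ge|G|(1-2dr/l)$.
Fix $d$ and a stencil containing the star, and let $l$ exceed a
sufficiently large constant times $S^{1/(d-1)}$.
Then in both situations the least possible value of $\mu/|G|-1$ has exact
order $S^{-1/(d-1)}$.

It is also remarked in \cite{FV} that high associativity closes the gap
between the two exponents.
This too follows from (\ref{eq:SWEEP}).
Let $a\ge2r+1$, and let $L'$ be the lattice of all
$\bx\in\mathbb Z^{d-1}$ with $\alpha(\bx,0)\equiv0\pmod{S/a}$.
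Define $\lambda'$, $\gamma'$ and $e'$ for $L'$ as before.
Each of the $2r+1$ layers of $B_{\lambda'}$ uses a cache set at most once,
so $B_{\lambda'}$ fits.
Applying (\ref{eq:LAMBDA}) in dimension $d-1$, with determinant $S/a$,
gives
\[
\mu\le|G|\left(1+\sqrt{d-1}\,\gamma'\kappa\,e'(S/a)^{-\frac1{d-1}}\right).
\]

\section{Conclusions and open questions}
The load bounds of \cite{FV} follow from two elementary facts.
A half-computed cube has many mixed lines, and a column whose windows fit
in the cache can be swept without reloading.
The first fact replaces the isoperimetric theorem and the estimates for
octahedra.
The second replaces the skewed pencils and their surface estimates.

We have not tried to optimize constants.
It would be interesting to know whether an equally short argument reaches
those of \cite{HJ}.
Our results also leave open the exact order of the excess loads in a
direct-mapped cache for an arbitrary unpadded grid.

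\end{document}
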